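# HOW MUCH CONTROLLER ORDER CAN RISK SAVE? UNCERTAINTY DIMENSION AND THE LIMITS OF RISK-ADJUSTED DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagoa, Li, and Sznaier used the probabilistically constrained linear program (PCLP) to design superstabilizing controllers of low order. They asked how the saving over robust design depends on the number $\ell$ of uncertain parameters. We study the worst-case ratio of the two least orders for scalar discrete-time plants with affine uncertainty. Suppose first that the parameters are uniform on a ball, and that some robust controller has a fixed margin and bounded gain on the floating body. Then, at a fixed risk level, the ratio grows exactly like $\sqrt{\ell}$. Without margin and gain assumptions, we consider rational data with no loss of rank on the unit circle. For one uniform parameter, the ratio can be exponential in the size of the data and is at most exponential in a power of that size. For two parameters uniform on a square, no computable function bounds it, even for plants of bounded order. In that setting, at every rational risk level below $1/2$, it is undecidable whether the PCLP is feasible for some controller order.

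**Key words.** probabilistic constraints, risk-adjusted controller, superstability, controller order, undecidability

**AMS subject classifications.** 90C15, 93B50, 93C55, 03D35

## 1. Introduction

One reason to accept a small risk in control design is that a simpler controller may then suffice. Lagoa, Li, and Sznaier [1] proved that the PCLP is convex under symmetric log-concave uncertainty at risk levels up to $1/2$. They also exhibited a plant with a third order risk-adjusted controller and no robust controller of order six or less. In their concluding section, they suggested that the ratio of the two complexities increases with the uncertainty dimension, and asked for a quantitative statement. This paper gives such statements for their main application, superstability.

**1.1. The design problem.** Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients of a power series in the delay $z$. A *plant* is a pair of real polynomials $A,B$ whose coefficients are affine in $\delta\in Q\subset\mathbf R^\ell$, with $A=1$ and $B=0$ at $z=0$. A *controller* is a pair of real polynomials $X,Y$ with $X(0)=1$. The transfer functions are $B/A$ and $Y/X$, and the *order* of a pair is the larger of its two degrees. Put

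$$C=AX+BY,\qquad d=C-1.$$

The closed loop is *superstable* if $\|d\|<1$, that is, if $\sigma^Td<1$ for every sign sequence $\sigma$. Throughout, $\delta$ is uniform on $Q$.

DEFINITION 1.1. *The robust order $n_0$ is the least order of a controller with $\|d(\delta)\|<1$ for all $\delta\in Q$. For $0<\varepsilon<1/2$, the risk-adjusted order $n_\varepsilon$ is the least order of a controller with*

$$\mathrm{Prob}\{\sigma^Td(\delta)<1\}\ge1-\varepsilon\quad\text{for every sign sequence }\sigma.$$

*An order is infinite if there is no such controller. When $n_0<\infty$, the complexity ratio is $(1+n_0)/(1+n_\varepsilon)$.*

For a fixed order, these are the PCLP constraints of [1, section 5.1].

**1.2. How large can the ratio be?** We find three regimes.

- For a ball, suppose that some robust controller achieves $\|d\|\le3/4$ with bounded gain on the floating body. For plants of order $n\ge2$, fixed $\varepsilon$, and large $\ell$, the worst ratio is of exact order $n\sqrt\ell$ (Theorem 3.1).
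- For an interval, consider plants described by $N$ bits that are *regular*, meaning that they do not lose rank on the unit circle. The worst ratio lies between $2^{cN}$ and $2^{N^{O(1)}}$ (Theorem 4.1).
- For a square, the ratio for regular plants has no computable bound in terms of $N$. The same failure occurs between any two rational risk levels (Theorem 5.1).

The last result also limits the PCLP method itself. Each order gives a convex program, but no algorithm can always tell when to stop raising the order.

**1.3. Previous results.** Superstable design by linear programming goes back to [2, 3]. For nominal plants, Dahleh and Pearson [4] reduced one-block $\ell^1$ design to a finite linear program. Meyer and Boyd [5] showed that its optimal controllers can have arbitrarily high order for first order plants. Section 4 is in this tradition. We know of no earlier bounds on the complexity ratio beyond the examples in [1].

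Blondel and Gevers [6] ruled out rational closed-form tests for simultaneous stabilization of three plants, which does not rule out algorithms. Output feedback stabilization is now known to be NP-hard [7]. Stability is undecidable for saturated linear systems [8] and for linear model predictive control [9], both of which have nonlinear closed loops. In [10], reachability for linear systems is proved undecidable for nonconvex input sets and Positivity-hard for polytopes. In Theorem 5.1 the plant and controller are scalar, linear, and time invariant, and the design problem is convex.

Section 5 uses several known ideas: Conway's arithmetic encoding of counter machines [11], computation by piecewise linear networks [12], simulation of a network by one neuron with memory (cf. [13]), and the use of strong discounting to make prescribed dynamics optimal [14]. The forms needed here are proved below.

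**1.4. The sequel.** Section 2 contains notation and two facts about floating bodies. Sections 3, 4, and 5 treat the three regimes in turn. Section 6 lists open questions.

## 2. Preliminaries: Floating bodies

**2.1. The ball.** When $Q$ is the Euclidean unit ball, define $\rho=\rho(\varepsilon,\ell)$ by $\mathrm{Prob}\{\delta_1>\rho\}=\varepsilon$. The floating body is $\rho Q$. A half-space that misses it has probability at most $\varepsilon$, so a controller with $\|d\|<1$ on $\rho Q$ is feasible at risk $\varepsilon$. Since $\sqrt\ell\,\delta_1$ is asymptotically standard normal, $\rho\sqrt\ell\to\Phi^{-1}(1-\varepsilon)$, where $\Phi$ is the normal distribution function.

**2.2. The square.** Here we need only the four corners of the floating body,

$$E_\varepsilon=\{(\pm(1-2\varepsilon),0),\ (0,\pm(1-2\varepsilon))\}.$$

LEMMA 2.1. *Let $Q=[-1,1]^2$ and $0<\varepsilon<1/2$. Let $f$ be affine with gradient $(g_1,g_2)$.*

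(a) *If $f>1$ at a point of $E_\varepsilon$, then $\mathrm{Prob}\{f<1\}<1-\varepsilon$.*

(b) *If $f<1$ on $E_\varepsilon$ and $\min_i|g_i|\le2\varepsilon\max_i|g_i|$, then $\mathrm{Prob}\{f<1\}\ge1-\varepsilon$.*

*Proof.* For (a), we may take the point to be $(1-2\varepsilon,0)$. It is the center of the rectangle $[1-4\varepsilon,1]\times[-1,1]$, which has probability $2\varepsilon$. On more than half of this rectangle, $f\ge1$.

For (b), we may assume $g_1>0$ and $|g_2|\le2\varepsilon g_1$. Then $f\ge1$ implies $\delta_1>1-2\varepsilon-(g_2/g_1)\delta_2$. The right side stays in $[-1,1]$ and has mean $1-2\varepsilon$, so the latter event has probability $\varepsilon$. $\square$

**2.3. Additional notation.** The *size* of a plant with rational data is the number of bits needed to list all its coefficients, zeros included. A plant is *regular* if, for each $|z|=1$, the vectors $(A(\delta,z),B(\delta,z))$, $\delta\in Q$, span $\mathbf C^2$.

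Let $\mathcal W$ be the algebra of real power series of finite norm. For a bounded sequence $y$ and $f\in\mathcal W$, put $\langle y,f\rangle=\sum_{t\ge0}y_tf_t$. We write $s_+=\max(s,0)$, componentwise for vectors.

## 3. Designs with a margin

Let $Q$ be the unit ball. Let $\mathcal G(n,\Lambda)$ be the class of plants of order at most $n$ for which some controller, of any order, satisfies

$$\|d\|\le\tfrac34\ \text{ on }Q,\qquad \|A\|\|X\|+\|B\|\|Y\|\le\Lambda\ \text{ on }\rho Q.\tag{3.1}$$

THEOREM 3.1. *Let $\ell,n\ge2$, $\Lambda\ge24$, and $\rho\le1/7$. The largest complexity ratio $R$ on $\mathcal G(n,\Lambda)$ satisfies*

$$\frac{n\Lambda}{420\rho}\le R\le1+\frac{4n\Lambda}{\rho}.$$

*In particular, for fixed $\varepsilon$ and large $\ell$, it is of exact order $n\Lambda\sqrt\ell$.*

*Proof.* Every affine function $F$ satisfies

$$F(\delta)=\tfrac12(\rho^{-1}+1)F(\rho\delta)-\tfrac12(\rho^{-1}-1)F(-\rho\delta).$$

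Hence the gain in (3.1) is at most $\Lambda/\rho$ on $Q$. Let $N=\lfloor4n\Lambda/\rho\rfloor+1$, and multiply the coefficients $X_t,Y_t$ by $\phi_t=(1-t/N)_+$. Since $|\phi_{t-i}-\phi_t|\le n/N$ for $0\le i\le n$, the new closed loop polynomial differs from $\sum\phi_tC_tz^t$ by at most $n\Lambda/(\rho N)<1/4$ in norm. The new controller is therefore robust, and its order is at most $N-1$.

For the lower bound, put $k=\lfloor n/2\rfloor$, $\theta=28\rho/\Lambda\le1/6$, and $\zeta=1+\theta$. Consider

$$A=1+(6\delta_1+\tfrac23\delta_2)z^k,\qquad B=\delta_1z^k(1-z^k/\zeta).$$

On $\rho Q$ we have $\|A-1\|<7\rho\le1$. Thus the controller $X=1$, $Y=0$ shows that $n_\varepsilon=0$.

Next take $X=1$, and let $Y$ be a long truncation of $-6/(1-z^k/\zeta)$. Then $\|d\|\le3/4$ on $Q$ and $\|Y\|\le7/\theta$. The gain on $\rho Q$ is at most $2+14\rho/\theta\le\Lambda$, so the plant belongs to $\mathcal G(n,\Lambda)$.

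Finally, let $(X,Y)$ be robust of order $N$. Subtracting the closed loops at opposite ends of the second axis, and then of the first, gives

$$\|X\|<\tfrac32,\qquad \|F\|<1,\quad\text{where }F=6X+(1-z^k/\zeta)Y.$$

Let $z_0=\zeta^{1/k}$. If $z_0^{N+k}\le3/2$, then $|F(z_0)|<3/2$, whereas $|F(z_0)|=6|X(z_0)|>6(1-3/4)=3/2$. Hence $z_0^{N+k}>3/2$, and

$$N>k\Big(\frac{2}{5\theta}-1\Big)\ge\frac{k}{5\theta}\ge\frac{n\Lambda}{420\rho}.\qquad\square$$

## 4. One uncertain parameter

From now on, no margin or gain bound is assumed.

THEOREM 4.1. *Let $Q=[-1,1]$. There are absolute constants $c,c'>0$ with the following properties.*

(a) *Every regular plant of size at most $N$, $N\ge2$, with $n_0<\infty$ has $n_0\le2^{N^{c'}}$. In particular, finiteness of $n_0$ is decidable for regular plants.*

(b) *For each $0<\varepsilon<1/2$ and all large $N$, some regular third order plant of size at most $N$ has $n_\varepsilon=0$ and $2^{cN}\le n_0<\infty$.*

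*Proof.* Subscripts $\pm$ refer to $\delta=\pm1$. By convexity, robustness need only be checked at these two points. Regularity says that $\chi=A_+B_--A_-B_+$ has no zeros on the unit circle. By Cramer's rule, polynomials $C_\pm$ with constant term 1 come from a controller exactly when $\chi$ divides both

$$B_-C_+-B_+C_-\quad\text{and}\quad A_+C_--A_-C_+.\tag{4.1}$$

The quotients are $X$ and $Y$.

(a) Call a quantity *moderate* if it is at most $2^{N^{O(1)}}$. We use the following properties of the absolute logarithmic height $h$ [15, section 1.5]:

$$h(\alpha\beta^{\pm1})\le h(\alpha)+h(\beta),\qquad h(\alpha+\beta)\le h(\alpha)+h(\beta)+\log2.$$

We also use Liouville's inequality $|\alpha|\ge e^{-Dh(\alpha)}$, valid for nonzero algebraic $\alpha$ of degree at most $D$.

Each root $\zeta$ of $\chi$ has height $N^{O(1)}$ and moderate modulus, and $\zeta\bar\zeta-1$ has degree at most $4N^2$. So all roots lie at distance at least $2\tau$ from the unit circle, with $1/\tau$ moderate. Let $\chi_{\rm in}$ and $\chi_{\rm out}$ be the monic factors of $\chi$ with roots inside and outside the circle. Note that $\chi_{\rm in}(0)=0$.

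By Hermite's formula, the polynomial of degree less than $\deg p$ that interpolates an analytic $F$ at the roots of $p$, with multiplicity, is

$$\frac1{2\pi i}\oint F(s)\frac{p(s)-p(z)}{p(s)(s-z)}\,ds.\tag{4.2}$$

Apply this on $|s|=1-\tau$. The remainder of $z^t$ modulo $\chi_{\rm in}$ has norm at most a moderate multiple of $(1-\tau)^t$. Hence, for all $t$ beyond a moderate $T_1\ge2N$, it has norm at most 1. It also has no constant term.

Let $\nu$ be the minimum of $\max_\pm\|C_\pm-1\|$ over polynomials of degree at most $T_1$ and constant term 1 for which $\chi_{\rm in}$ divides (4.1). Replacing the high powers in a robust closed loop by their remainders shows that $\nu<1$.

This minimization is a linear program. Express divisibility by the vanishing of real and imaginary parts of derivatives at the roots. In standard form there are then $O(N)$ equations. Their coefficients have moderate height and lie in one number field of degree at most $2(2N)!$. At a basic optimal solution, $\nu$ is a quotient of determinants of order $O(N)$, so it has moderate height. By Liouville's inequality, $\log(1/(1-\nu))$ is moderate.

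Take optimal $C_\pm$, and let $e_\pm$ interpolate $(A_\pm-C_\pm)/(z^t\chi_{\rm in})$ at the roots of $\chi_{\rm out}$. Apply (4.2) on the boundary of an annulus of inner radius $1+\tau$ whose outer radius exceeds all root moduli by at least 1 and is moderate. This gives $\|\chi_{\rm in}e_\pm\|\le e^{M}(1+\tau)^{-t}$ with $M$ moderate. For a moderate $t$, the bound is below $1-\nu$.

The polynomials $C_\pm+z^t\chi_{\rm in}e_\pm$ are then superstable. They are congruent to $C_\pm$ modulo $\chi_{\rm in}$ and to $A_\pm$ modulo $\chi_{\rm out}$. They therefore satisfy the divisibility condition (4.1) and yield a controller of moderate order.

(b) Let $\theta=2^{-j}\le\varepsilon$, $\zeta=1+i\theta$, $\eta=(1+\delta)/2$, and

$$A=1-\eta(1+\theta)z,\qquad B=\eta z\big((z-1)^2+\theta^2\big).$$

This plant is regular and has size $O(j)$. The controller $X=1$, $Y=0$ gives superstability with probability $1/(1+\theta)$, so $n_\varepsilon=0$.

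To obtain a robust controller, take $X=1$ and $C_+=1+z^t(u+vz)$, where the real numbers $u,v$ are chosen so that $C_+(\zeta)=A_+(\zeta)$. Then $B_+$ divides $C_+-A_+$. Since $|\zeta|>1$, both $u$ and $v$ tend to zero as $t\to\infty$. Thus $n_0<\infty$.

Suppose that $(n_0+3)\theta\le1/2$. The value at $\zeta$ of a superstable polynomial of degree at most $n_0+3$ is a convex combination of $1$ and the numbers $1\pm\zeta^t$, $1\le t\le n_0+3$. Since $1-\zeta^t=-i\theta\sum_{s<t}\zeta^s$, all these numbers have argument in $[-\pi/2,1/2]$. Thus $C_+(\zeta)/C_-(\zeta)$ has argument at most $\pi/2+1/2$ in absolute value. But this quotient equals $A_+(\zeta)=-\theta(1+i(1+\theta))$, whose argument has absolute value at least $\pi/2+\arctan(2/3)>\pi/2+1/2$. Hence $n_0>2^{j-1}-3$. $\square$

## 5. Two uncertain parameters

By Minsky's theorem [16], there is a fixed two-counter machine for which halting from counter values $(j,0)$ is undecidable. Let $T=T(j)\le\infty$ be its halting time.

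THEOREM 5.1. *Let $Q=[-1,1]^2$. There is an absolute constant $n^*$ with the following property. For any rationals $0\le\varepsilon<\varepsilon'<1/2$, an algorithm maps each $j$ to a regular plant with rational data and order at most $n^*$ such that*

(a) $n_{\varepsilon'}=0$;

(b) *if $T=\infty$, then $n_\varepsilon=\infty$;*

(c) *if $T<\infty$, then $T<n_\varepsilon<\infty$.*

*Consequently, finiteness of $n_\varepsilon$ is undecidable. Moreover, among regular plants with $n_{\varepsilon'}=0$ and $n_\varepsilon<\infty$, no computable function of the size bounds $n_\varepsilon$.*

The consequences follow from (a)–(c), since a computable bound on finite halting times would decide halting. The case $\varepsilon=0$ concerns the complexity ratio. Adding idle parameters extends the theorem to cubes of every dimension $\ell\ge2$.

The proof turns a run of the machine into a dual certificate of infeasibility, which remains valid until the machine halts.

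**5.1. A recurrence with a known discounted sum.** Put

$$a=\tfrac12(z^4-z^3),\qquad b=\tfrac12(z^4+z^3),\qquad H^\circ=\frac{1-a}{1+a}=\sum h_tz^t.$$

A zero of $1+a$ in the closed unit disc would satisfy $z^3=1$ and $z^4=-1$, which is impossible. So $H^\circ\in\mathcal W$, and we can fix an integer $K\ge2$ with $\sum_{t\ge K}|h_t|\le1/40$.

LEMMA 5.2. *There are integers $P,m,L,M$, with $L+17<2m$ and $K+12<2m$, for which the following holds. Let $\gamma$ be the reciprocal of a sufficiently large $P$th power, where the threshold does not depend on $j$. From $j$ one can compute rationals $J$ and $c_1,\dots,c_L\in[-M,M]$ for which there are sequences $0\le\bar x\le x\le1$ as follows. With*

$$\lambda=1-\sum c_i,\qquad e_t=x_t-\sum c_ix_{t-i}\quad(t\ge L),$$

*we have $\lambda>0$ and:*

(i) *$x_t=0$ for $t<2m$. For $t<3m$, the value $x_t$ is computable and lies in $\{0,1\}$. Distinct points of the support of $x$ are at least $K$ apart.*

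(ii) *$0\le e_t\le\lambda$ for $t\ge L$. Also, $e_t=0$ whenever $t\ge3m$ and $x_t>0$.*

(iii) *$\sum\gamma^t\bar x_t=J$. We have $\bar x_t=x_t$ for $t<(T+3)m$, and $\bar x\ne x$ if $T<\infty$.*

*Proof. Step 1: Event times.* Make the halting state loop. Assign a different prime $p_s>5$ to each state $s$, and put $P=6\prod p_s$. Encode state $s$ with counters $u,v$ by any integer $2^u3^v5^wp_s$. The residue $r$ of this integer modulo $P$ determines the state and both zero tests.

One step of the machine therefore multiplies the code by a rational $g_r$ whose denominator divides $\gcd(r,P)$. Include a factor $5^P$ so that $g_r\ge2$, and put $g_r=2$ for residues that encode nothing. Let $n_*$ be the initial code. Define

$$\Delta(k)=(g_r-1)(n_*+k)\quad\text{for }n_*+k\equiv r\pmod P,$$

and set $k_0=0$, $k_{i+1}=k_i+\Delta(k_i)$. Each $\Delta(k)$ is a positive integer, and $n_*+k_i$ encodes the $i$th configuration. Call the times $k_i$ *events*. Let $\eta_k$ be 1 if the halting prime divides $n_*+k$, and 0 otherwise. Then $\eta_{k_i}=1$ exactly when $i\ge T$.

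*Step 2: A network.* Put $\beta=2^{-P}$ and $\Gamma=\gamma^m$, where $m$ is fixed in Step 3. We build a system $s_{k+1}=(Ws_k)_+$ with rational $W$, coordinates in $[0,1]$, and initial values in $\{0,1\}$. Its dimension will not depend on $j$, $\gamma$, or $m$.

Include two coordinates that are constantly 1, and a coordinate $I_k=\mathbf 1\{k=0\}$. For each of the rational numbers

$$\tau\in\{1\}\cup\{\beta^{g_r-1},\Gamma^{g_r-1}:0\le r<P\},$$

include the $P$ coordinates $\tau^k\mathbf 1\{k\equiv i\bmod P\}$. They evolve by a scaled cyclic shift. Then $\eta_k$, $\beta^{\Delta(k)}$, and $\Gamma^{\Delta(k)}$ are linear forms in $s_k$ with rational coefficients in $[0,1]$.

Let $u_k=\beta^{k^+-k}$, where $k^+$ is the first event at or after $k$. Add three coordinates $U,V,Z$, initially zero, with

$$U_{k+1}=u_k,\qquad V_{k+1}=\mathbf 1\{k\text{ is an event}\}(1-\beta^{\Delta(k)}),\qquad Z_{k+1}=\mathbf 1\{k\text{ is an event}\}\psi_k,$$

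where

$$\psi_k=\tfrac12(1-\Gamma^{\Delta(k)})-\alpha(1-\beta^{\Delta(k)})+\tfrac14\eta_k.$$

The rational number $\alpha$, with $|\alpha|\le1/8$, is chosen in Step 4. For $\Gamma\le1/2$, both $\psi_k$ and $\psi_k-\eta_k/4$ lie in $[0,1]$.

These updates have the required form. Indeed, $u_k=I_k+(U_k-V_k)/\beta$ is linear in $s_k$. It equals 1 at events and is at most $1/2$ otherwise. So, for a linear form $v_k\in[0,1]$,

$$\mathbf 1\{k\text{ is an event}\}\,v_k=(v_k-2(1-u_k))_+.$$

Now make two copies of the system, each reading its input from the other. The resulting matrix $W$ has zero diagonal. Let $D$ be its dimension, and number the two copies of $Z$ first. Choose an integer $M\ge1$ that bounds $\sum|W_{il}|$ for all $j$ and all small $\gamma$.

*Step 3: A scalar recurrence.* Put $o_i=K4^i$ for $1\le i\le D$, $m=4o_D$, and $L=5m/4$. Sums of two or three offsets $o_i$ are less than $m$. By base 4 expansion, such a sum modulo $m$ determines its summands. Define

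$$x_{(k+2)m+o_i}=s_k(i)\qquad(k\ge0),$$

and put $x_t=0$ elsewhere. This gives (i).

For $i\ne l$, put $c_{m+o_i-o_l}=W_{il}$. These *weight lags* are distinct and lie in $(3m/4,5m/4)$. Put $c_i=-M$ for each $i\in[1,m]$ that is not congruent modulo $m$ to a difference of two offsets, equal or not. Call these the *inhibiting lags*. All other coefficients are zero.

Any $m$ consecutive times contain at most $D$ support points, and there are at least $m-D^2$ inhibiting lags. Hence

$$e_t\le(D+2)M\le1-M+(m-D^2)M\le\lambda.$$

For the rest of (ii), consider three cases.

First let $t\le11m/4$. The weight lags reach only zeros, so $e_t\ge0$.

Next let $t>11m/4$ be congruent to $o_i$, so that $t=(k+2)m+o_i$ with $k\ge1$. Inhibiting lags reach only zeros. The weight lag $m+o_{i'}-o_l$ can reach the support only if $o_i+o_l\equiv o_{i'}+o_{l'}$ for some $l'$, which forces $i'=i$. Thus $x_t-e_t=(Ws_{k-1})(i)$, and $x_t$ is the positive part of this number. So $e_t\ge0$, with equality if $x_t>0$.

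Finally let $t>11m/4$ be congruent to no offset. We claim that, for some constant coordinate $i$, the number $t-o_i$ is not congruent to a difference of offsets. Otherwise $t\equiv o_i+o_{l(i)}-o_{l'(i)}$ for three different constant coordinates $i$. By uniqueness of triple sums, these three formal combinations of offsets coincide. There is no cancellation in them, since $t$ is not congruent to an offset. Their two positive terms would then include three different offsets, which is impossible.

So an inhibiting lag reaches a time in $[t-m,t-1]$ congruent to $o_i$. This time exceeds $7m/4$, hence exceeds $2m$, and $x=1$ there. Therefore $e_t\ge M-\sum|W_{il}|\ge0$.

*Step 4: The sum.* Obtain $\bar x$ from $x$ by deleting the term $\eta_k/4$ from both copies of $Z$. Since $k_i\ge i$, only the first assertion of (iii) remains to be proved.

A coordinate $F$ whose copies have offsets $o,o'$ contributes $\kappa_F\sum_k\Gamma^kF_k$ to the discounted sum, where $\kappa_F=\gamma^{2m}(\gamma^o+\gamma^{o'})$. For coordinates other than $U,V,Z$, this is a computable rational number. Put

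$$E=\sum_i\Gamma^{k_i}(1-\beta^{\Delta(k_i)}),\qquad \hat u=\sum_k\Gamma^ku_k.$$

The identity $\beta u_{k+1}=u_k-V_{k+1}$ gives $\hat u=(\beta-\Gamma E)/(\beta-\Gamma)$. The sum $\sum_i\Gamma^{k_i}(1-\Gamma^{\Delta(k_i)})$ telescopes to 1. Hence $U,V,Z$ together contribute

$$\Gamma\Big[\kappa_U\frac{\beta-\Gamma E}{\beta-\Gamma}+\kappa_VE+\kappa_Z\big(\tfrac12-\alpha E\big)\Big]$$

to $\sum\gamma^t\bar x_t$. Choose

$$\alpha=\frac1{\kappa_Z}\Big(\kappa_V-\frac{\kappa_U\Gamma}{\beta-\Gamma}\Big).$$

Since $Z$ has the smallest offsets, $\alpha=O(\gamma)$, so $|\alpha|\le1/8$ for small $\gamma$. The unknown number $E$ cancels, leaving a computable rational $J$. $\square$

**5.2. The plant.** All implied constants below are independent of $j$ and $\gamma$. We can therefore fix one sufficiently small $\gamma$, depending only on $\varepsilon$ and $\varepsilon'$. Put $y=1-2x$, $\bar y=1-2\bar x$, and

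$$q=z^L-\sum c_iz^{L-i},\qquad w=\gamma\sum_{t=13}^{3m-1}y_tz^t+\sum_{t\ge3m}\gamma^tz^t,\qquad r=\langle\bar y,w\rangle.$$

By Lemma 5.2, $r$ is a computable rational, $0<r=O(\gamma)$, and

$$\langle y,z^tq\rangle=\lambda-2e_{t+L}\in[-\lambda,\lambda]\qquad(t\ge0).\tag{5.1}$$

This pairing equals $\lambda$ for $t=15,16$, because $16+L<2m$. Define

$$a_1=-(1-\gamma r)a+\gamma b+\gamma w,\qquad a_2=b,\qquad a_3=a,$$

$$A_i=(1-\gamma z)(1+a_i),\qquad B_1=-\gamma z^{13}q,\quad B_2=z,\quad B_3=0.$$

The $A_i$ and $B_i$ are computable rational polynomials of degree at most $n^*=3m$. Take the affine family in $p\in\mathbf R^2$ that equals $(A_i,B_i)$ at

$$p^1=(-1,0),\qquad p^2=(0,1),\qquad p^3=(1,0).$$

Let $p^4=(0,-1)$, and write $d_i$ for the value of $d$ at $p^i$. Then $d_4=d_1+d_3-d_2$.

If $\varepsilon>0$, set $p=\delta/(1-2\varepsilon)$, so that the points $p^i$ correspond to $E_\varepsilon$. If $\varepsilon=0$, set $p=(\delta_1+\delta_2,\delta_1-\delta_2)/2$, so that they correspond to the vertices of $Q$. The plant is regular because $A_3B_2-A_2B_3=zA_3$ has no zeros on the unit circle.

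**5.3. A certificate against low orders.**

LEMMA 5.3. *Every controller of order at most $(T+1)m$ has $\max_{i\le3}\|d_i\|>1$. If $T=\infty$, this holds for every controller.*

*Proof.* Put

$$H=\frac{1+a_1+\gamma z^{12}q(1+b)}{1+a}=H^\circ+O(\gamma)\quad\text{in }\mathcal W.$$

Every controller satisfies $C_1+\gamma z^{12}qC_2=HC_3$, or equivalently

$$(d_1-a_1)+\gamma z^{12}q(d_2-b)-H(d_3-a)=0.\tag{5.2}$$

We pair this identity with a bounded sequence. For $\theta\in[1/2,1]$, let $x^\circ$ vanish except for

$$x^\circ_4=x^\circ_7=1,\qquad x^\circ_{10}=\theta,\qquad x^\circ_{12}=\tfrac12.$$

Put $\xi=1-2x^\circ-2\bar x$ and $S_t=\langle\xi,z^tH\rangle$. Then $|\xi_t|\le1$. We claim that, for some $\theta$ and $\mu>0$,

$$S_3=\mu,\qquad S_4=-\mu,\qquad |S_t|<\mu\quad\text{for all other }t\ge1.\tag{5.3}$$

We have $H^\circ(1)=1$ and

$$(h_0,\dots,h_{11})=(1,0,0,1,-1,0,\tfrac12,-1,\tfrac12,\tfrac14,-\tfrac34,\tfrac34).$$

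The recursion $h_t=(h_{t-3}-h_{t-4})/2$ for $t\ge5$ gives $|h_t|\le1$. The numbers $\langle1-2x^\circ,z^tH^\circ\rangle=1-2\sum_ih_ix^\circ_{t+i}$ are:

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| value | $-\frac{11}4-\frac\theta2$ | $\frac74-\theta$ | $\frac{11}4+2\theta$ | $-\frac72-\theta$ | $2$ | $\frac12+2\theta$ |

| $t$ | 7 | 8 | 9 | 10 | 11 | 12 | $\ge13$ |
|---|---|---|---|---|---|---|---|
| value | $-1-2\theta$ | $2$ | $0$ | $1-2\theta$ | $1$ | $0$ | $1$ |

Take $\gamma$ so small that $\|H-H^\circ\|\le1/20$. For $t\le12$, the choice of $K$ shows that $S_t$ is within $1/10$ of the tabulated value. For $t\ge13$, at most one support point of $\bar x$ lies in $[t,t+K)$, so $|S_t|\le3.1$.

Thus $S_3+S_4$ is within $1/5$ of $\theta-3/4$. By continuity it vanishes for some $\theta$. For this $\theta$, we have $\mu=-S_4\ge3.9$, while $|S_t|\le3.35$ for all $t\ge1$ other than 3 and 4. This proves (5.3).

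Since $\xi_3=1$ and $\xi_4=-1$, we have $\langle\xi,a\rangle=-1$ and $\langle\xi,b\rangle=0$. Also $\langle\xi,w\rangle=r$. Therefore

$$\langle\xi,a_1\rangle=1,\qquad\langle\xi,z^{12}qb\rangle=\lambda,\qquad\langle\xi,Ha\rangle=-\mu.$$

Pairing (5.2) with $\xi$ gives

$$\langle\xi,d_1\rangle+\gamma\langle\xi,z^{12}qd_2\rangle-\sum_{t\ge1}S_td_{3,t}=1+\gamma\lambda+\mu.\tag{5.4}$$

The first term is at most $\|d_1\|$. Since $\deg d_2\le(T+1)m+5$, the polynomial $z^{12}qd_2$ is supported in $[13,(T+3)m)$, where $\xi=y$. By (5.1), the second term is at most $\gamma\lambda\|d_2\|$.

Finally, $d_3=A_3X-1$ has degree at least 5. By (5.3), the third term, including its sign, is strictly less than $\mu\|d_3\|$. So (5.4) is impossible if all three norms are at most 1. $\square$

**5.4. A controller when the machine halts.**

LEMMA 5.4. *If $T<\infty$, some controller has $\|d_i\|<1$ for $i=1,\dots,4$ and*

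$$(d_1,d_2,d_3,d_4)=(-a,b,a,-b)+O(\gamma).\tag{5.5}$$

*Proof.* Assume $\gamma\sum|c_i|\le1/2$. The right side of

$$\nu_t=\mathbf 1\{x_t>0\}\Big(\gamma^t+\sum_ic_i\nu_{t+i}\Big)\qquad(t\ge3m)$$

maps the set $\{0\le\nu_t\le2\gamma^t\}$ into itself, and the expression in parentheses is nonnegative on this set. The map is a contraction in the norm $\sup_t\gamma^{-t}|\nu_t|$. Take its fixed point and put

$$v=\sum_{t\ge3m}\nu_t(z^{t-L}-z^{15}),\qquad\|v\|=O(\gamma^2).$$

We examine the coefficients of $w-qv$. They vanish for $t<13$. For $13\le t<3m$, they equal $\gamma y_t+O(\gamma^2)$, where $y_t=\pm1$. For $t\ge3m$, they equal $\gamma^t+\sum_ic_i\nu_{t+i}-\nu_t$, which is nonnegative and vanishes unless $y_t=1$. Hence

$$\|w-qv\|=\langle y,w-qv\rangle.$$

If $\nu_t>0$, then $e_t=0$. So (5.1) gives $\langle y,qv\rangle=0$. The sequence $x-\bar x$ is nonnegative, nonzero, and supported where $w_t>0$. Consequently

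$$\|w-qv\|=\langle y,w\rangle<r.$$

For the moment allow series as controllers, and take $X=1/(1-\gamma z)$ and $Y=z^{-13}v$. Then

$$d_1=-(1-\gamma r)a+\gamma b+\gamma(w-qv),\qquad d_2=b+z^{-12}v,\qquad d_3=a.$$

The terms of $d_1$ of degrees 3 and 4 have total norm $1-\gamma r$, so $\|d_1\|<1$. The coefficients of $d_2$ are nonnegative and sum to 1, so $\|d_2\|=\|d_3\|=1$. Also $d_4=-(1-\gamma)b+O(\gamma^2)$, so $\|d_4\|<1$.

Any pair $d_2,d_3\in z\mathcal W$ is realized by

$$X=(1+d_3)/A_3,\qquad Y=(1+d_2-A_2X)/z,$$

and these series depend continuously on the pair. Multiply $d_2$ and $d_3$ by a number slightly less than 1. All four norms are then below 1. Sufficiently long truncations of $X$ and $Y$ preserve these inequalities and (5.5). $\square$

**5.5. Proof of Theorem 5.1.** If $\|d_i\|>1$, then $\sigma^Td_i>1$ for some sign sequence $\sigma$. Thus Lemma 5.3, together with Lemma 2.1(a) when $\varepsilon>0$, proves (b) and the lower bound in (c).

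Suppose that $T<\infty$, and take the controller of Lemma 5.4. If $\varepsilon=0$, it is robust by convexity. If $\varepsilon>0$, then by (5.5) the gradient of $p\mapsto\sigma^Td(p)$ is

$$\big(\tfrac12(\sigma_4-\sigma_3),\ \tfrac12(\sigma_4+\sigma_3)\big)+O(\gamma).$$

The leading term is a unit vector along a coordinate axis. For small $\gamma$, Lemma 2.1(b) applies to every $\sigma$. This proves (c).

For (a), take $X=1$ and $Y=0$. This controller also satisfies (5.5), so, uniformly on $Q$,

$$\|d(p)\|=\|p_1a+p_2b\|+O(\gamma)=\max(|p_1|,|p_2|)+O(\gamma).$$

If $\varepsilon=0$, this is at most $\max(|\delta_1|,|\delta_2|)+O(\gamma)$. Superstability then fails with probability $O(\gamma)$, which is at most $\varepsilon'$ for small $\gamma$. If $\varepsilon>0$, then on $E_{\varepsilon'}$ we have

$$\|d\|=\frac{1-2\varepsilon'}{1-2\varepsilon}+O(\gamma)<1,$$

and Lemma 2.1(b) applies at level $\varepsilon'$. In both cases $n_{\varepsilon'}=0$. $\square$

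## 6. Conclusions and further research

For the uniform distribution on a ball, under the margin and gain conditions (3.1), the growth suggested in [1] does occur in the worst case, and its rate is $\sqrt\ell$. For regular plants on cubes, without those conditions, the change takes place between one parameter and two. The ratio passes from an exponential bound to no computable bound.

The plants of Theorem 5.1 lie extremely close to the boundary of feasibility, and the order bound $n^*$ is very large. The theorem concerns exact design in the worst case and says nothing about typical plants.

Three questions remain. The first is whether Theorem 5.1 holds for a disc, since our proof uses the corners of the square and of its floating bodies. The second is whether regularity can be removed from Theorem 4.1(a). The third is whether the same three regimes occur for the interval pole assignment problem of [1, section 5.3].
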